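\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\name}{\textsf{bAdag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\flow}{f_{\rm low}}
\DeclareMathOperator*{\average}{average}

\title{A short convergence proof for \name\ via a monotone merit function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Seraghiti's convergence theorem for \name, a block
coordinate version of AdaGrad for smooth nonconvex minimization. Although the
method may increase the objective, the objective plus an explicit function of
the weights satisfies a sufficient decrease inequality at every iteration,
whichever block is selected. Telescoping this inequality gives the rates for
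the Gauss-Southwell (GS), Uniform Random (UR) and Cyclic (C) rules, with no
other lemma. All the original constants are recovered or improved. For the UR
rule with $d$ blocks, the factor $d$ becomes $\sqrt d$. The argument also
covers box constraints.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^N} f(x),
\end{equation}
where $f$ is smooth and bounded below but need not be convex. Block Coordinate
Gradient (BCG) methods split the variables into $d$ blocks and move one block
per iteration, chosen greedily, at random or cyclically. The \name\ method of
Seraghiti~\cite{S} equips this scheme with the step sizes of
AdaGrad~\cite{DHS,MS}, so that it needs neither function values nor Lipschitz
constants. The main result of that paper, \cite[Theorem~4.5]{S}, states that
under each of the three rules the average gradient norm is
$\mathcal O(1/\sqrt{k})$ after $k$ iterations or cycles, with explicit constants.

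For short enough fixed steps, such rates are obtained by telescoping a
sufficient decrease inequality. Since \name\ may increase $f$, the proof
in~\cite{S} takes a longer route. It sums over the iterations, estimates the
two resulting sums by two lemmas, and solves a transcendental inequality by a
third. It then repeats the argument in expectation for the random rule.

We show that the direct route is still available. A coordinate can fail to
give sufficient decrease only while its weight is below the Lipschitz constant,
and every such step raises that weight. The loss can therefore be charged to a
nonnegative, nonincreasing function of the weight. Adding these functions to
$f$ gives a monotone merit function.

\paragraph*{Outline and Contributions}
Section~\ref{sec:related} reviews earlier analyses and Section~\ref{sec:algo}
recalls the method. Section~\ref{sec:conv} contains the whole proof, and
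Section~\ref{sec:box} adapts it to box constraints. The contributions are:
\begin{enumerate}
\item a sufficient decrease inequality valid for every sequence of blocks
(Lemma~\ref{lem:descent});
\item a proof of \cite[Theorem~4.5]{S} from this inequality
(Theorem~\ref{thm:main} and Corollary~\ref{cor:S}), which also improves the
dependence on $d$ for the random rule;
\item the corresponding proof for box-constrained problems
(Theorem~\ref{thm:box}).
\end{enumerate}

\paragraph*{Notation}
We write $g=\nabla f$ and $g_k=g(x_k)$. The $i$-th entry of a vector $y_k$ is
$y_{i,k}$. The blocks $b_1,\dots,b_d$ form a fixed partition of
$\{1,\dots,N\}$, and $y^{(\ell)}$ is obtained from $y$ by setting the entries
outside $b_\ell$ to zero. The norm is Euclidean, and $(a)_+=\max(a,0)$.

\section{Related works}\label{sec:related}

Nonconvex rates for BCG methods whose steps rely on Lipschitz constants or on a
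line search are known for random~\cite{PN}, greedy~\cite{NLS} and
cyclic~\cite{CSWD} selection. The passage from block gradients to full
gradients is classical, and we claim no novelty for it. We use the averaging
argument familiar from Nesterov~\cite{N} and, as in~\cite{S}, the cyclic
estimate of Beck and Tetruashvili~\cite[Lemma~3.3]{BT}.

For AdaGrad on smooth functions, two kinds of analysis are relevant here. The
first bounds the accumulated second-order terms by a logarithm of the unknown
final weights, and then solves the resulting implicit inequality. This is the
approach of \cite{BGMT,GT} and of~\cite{S}.

The second separates the iterations before and after a weight crosses a
threshold of the order of the Lipschitz constant. It was used by Ward, Wu and
Bottou~\cite{WWB} for a scalar weight, and by Traor\'e and
Pauwels~\cite[Lemma~4]{TP} to show that the gradients of coordinatewise AdaGrad
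are square summable. Liu, Nguyen, Ene and Nguyen~\cite{LNEN} combined it with a
logarithmic summation to get explicit bounds; see the proof of their
Theorem~3.1 and, for coordinatewise weights, their Lemma~A.10. These
full-gradient analyses are the closest to ours. We take from them the idea of
spending half of the first-order decrease on the second-order term.

Our other tools are also standard: the inequalities~\eqref{eq:sandwich} below
(compare \cite[Lemma~4]{DHS} and~\cite{GT}) and the comparison of AdaGrad
increments with an integral~\cite{LO}. An auxiliary function of a different
kind is used in~\cite{WZMC} to handle the correlation between step size and
noise. What we add is the merit function~\eqref{eq:V}, which removes the need
for both the implicit inequality and the crossing times.

\section{The \name\ framework}\label{sec:algo}

We write the method of~\cite{S} in terms of the selected block gradient $h_k$.

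\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 3.1: \name}
\begin{description}
\item[Step 0: Initialization.] Take $x_0\in\R^N$ and $\varsigma\in(0,1)$. Put
$w_{i,-1}=\sqrt\varsigma$ for all $i$, and $k=0$.
\item[Step 1: Block.] Choose $\ell_k\in\{1,\dots,d\}$ and put
$h_k=g_k^{(\ell_k)}$.
\item[Step 2: Weights and step.] For $i=1,\dots,N$, put
\[
w_{i,k}=\sqrt{w_{i,k-1}^2+h_{i,k}^2},\qquad s_{i,k}=-\frac{h_{i,k}}{w_{i,k}}.
\]
\item[Step 3: New iterate.] Put $x_{k+1}=x_k+s_k$ and repeat from Step~1 with
$k+1$ in place of $k$.
\end{description}}}
\end{center}

The three rules for Step~1 are the following.
\begin{itemize}
\item \textbf{GS:} $\ell_k$ maximizes $\|g_k^{(\ell)}\|$ over $\ell$.
\item \textbf{C:} each block is chosen exactly once in every cycle
$J_t=\{td,\dots,td+d-1\}$, $t\ge0$. We allow the order to change between cycles.
\item \textbf{UR:} $\ell_k$ is uniform on $\{1,\dots,d\}$ and independent of
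the earlier choices.
\end{itemize}

\section{Convergence}\label{sec:conv}

We prove a descent lemma, telescope it, and then compare our constants with
those of~\cite{S}. The assumptions are the same as in that paper.
\begin{description}
\item[AS.1:] $f$ is of class $C^1$.
\item[AS.2:] $f\ge\flow$ on $\R^N$ for some constant $\flow$.
\item[AS.3:] for each $\ell$ there is $L_\ell\ge0$ such that
$\|g^{(\ell)}(x+s)-g^{(\ell)}(x)\|\le L_\ell\|s\|$ for all $x$ and all $s$
supported in $b_\ell$.
\item[AS.4] (for rule C only)\textbf{:} there is $L\ge0$ such that
$\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$.
\end{description}
Let $\bar L=\max_\ell L_\ell$ and $\Gamma_0=f(x_0)-\flow$. Integrating AS.3
along the step gives the usual bound
\begin{equation}\label{eq:taylor}
f(x_{k+1})\le f(x_k)+g_k^Ts_k+\frac{\bar L}{2}\|s_k\|^2 .
\end{equation}

Let $q_{i,k}=h_{i,k}^2/w_{i,k}$ be the first-order decrease due to
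coordinate~$i$. By Step~2 it equals
$(w_{i,k}-w_{i,k-1})(1+w_{i,k-1}/w_{i,k})$, and hence
\begin{equation}\label{eq:sandwich}
w_{i,k}-w_{i,k-1}\;\le\; q_{i,k}\;\le\; 2\,(w_{i,k}-w_{i,k-1}).
\end{equation}
Our merit function is
\begin{equation}\label{eq:V}
V_k=f(x_k)-\flow+\sum_{i=1}^N\Psi(w_{i,k-1}),
\qquad\text{where}\quad
\Psi(w)=\int_w^\infty\Big(\frac{\bar L}{z}-1\Big)_+dz .
\end{equation}
The integrand is nonnegative, nonincreasing, and zero for $z>\bar L$. In
particular $0\le V_k<\infty$. Note that $V_0=\Gamma_0+N\Psi(\sqrt\varsigma)$
does not depend on the blocks selected.

\begin{lemma}\label{lem:descent}
Under AS.1--AS.3, for every sequence of blocks and every $k\ge0$,
\[
V_{k+1}\le V_k-\frac12\sum_{i=1}^N q_{i,k}.
\]
\end{lemma}

\begin{proof}
Since $g_{i,k}s_{i,k}=-q_{i,k}$ and $s_{i,k}^2=q_{i,k}/w_{i,k}$,
inequality~\eqref{eq:taylor} reads
\[
f(x_{k+1})\le f(x_k)-\frac12\sum_{i=1}^N q_{i,k}
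+\sum_{i=1}^N\frac{q_{i,k}}{2}\Big(\frac{\bar L}{w_{i,k}}-1\Big).
\]
By the right inequality in~\eqref{eq:sandwich} and the monotonicity of the
integrand in~\eqref{eq:V},
\begin{equation}\label{eq:absorb}
\frac{q_{i,k}}{2}\Big(\frac{\bar L}{w_{i,k}}-1\Big)
\le (w_{i,k}-w_{i,k-1})\Big(\frac{\bar L}{w_{i,k}}-1\Big)_+
\le \Psi(w_{i,k-1})-\Psi(w_{i,k}).
\end{equation}
Substituting this in the last sum proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Let \name\ be applied to~\eqref{eq:problem} under AS.1--AS.3, and put
$W=\sqrt\varsigma+2V_0$.
\begin{itemize}
\item \textbf{GS/UR:} with the expectation omitted for GS,
\begin{equation}\label{eq:gsur}
\E\Big[\sum_{j=0}^\infty\|g_j\|^2\Big]\le d\,W^2 .
\end{equation}
\item \textbf{C:} if AS.4 also holds,
\begin{equation}\label{eq:cyc}
\sum_{t=0}^\infty\|g_{td}\|^2\le 2\Big(1+\frac{dL^2}{\varsigma}\Big)W^2 .
\end{equation}
\end{itemize}
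\end{theorem}

\begin{proof}
Telescoping Lemma~\ref{lem:descent} gives $\sum_{i,j}q_{i,j}\le 2V_0$. By the
left inequality in~\eqref{eq:sandwich}, no weight then exceeds
$\sqrt\varsigma+2V_0=W$. Hence, for every sequence of blocks,
\begin{equation}\label{eq:block}
\sum_{j=0}^\infty\|h_j\|^2=\sum_{i,j}w_{i,j}\,q_{i,j}\le 2V_0W\le W^2 .
\end{equation}

\textbf{Case 1: GS/UR.} The mean of $\|g_j^{(\ell)}\|^2$ over
$\ell=1,\dots,d$ is $\|g_j\|^2/d$. Under GS, $\|h_j\|^2$ is at least this mean.
Under UR, its conditional expectation given $\ell_0,\dots,\ell_{j-1}$ equals
this mean. In both cases $\E\|g_j\|^2\le d\,\E\|h_j\|^2$,
and~\eqref{eq:block} gives~\eqref{eq:gsur}.

\textbf{Case 2: C.} Let $S_t=\sum_{j\in J_t}\|h_j\|^2$. The steps of a cycle
have disjoint supports and all weights are at least $\sqrt\varsigma$, so
$\|x_j-x_{td}\|^2\le S_t/\varsigma$ for $j\in J_t$. For these $j$, AS.4 gives
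\begin{equation}\label{eq:drift}
\|g_{td}^{(\ell_j)}\|^2\le 2\|h_j\|^2+2\|g_{td}-g_j\|^2
\le 2\|h_j\|^2+2L^2S_t/\varsigma .
\end{equation}
Summing over $j\in J_t$ yields $\|g_{td}\|^2\le2(1+dL^2/\varsigma)S_t$,
and~\eqref{eq:block} gives~\eqref{eq:cyc}.
\end{proof}

It remains to put these bounds in their original form. If $\bar L=0$, we read
$0\log0$ as $0$.

\begin{corollary}[{\cite[Theorem~4.5]{S}}]\label{cor:S}
Let \name\ be applied to~\eqref{eq:problem} under AS.1--AS.3, and put
\[
\Theta=2\Gamma_0+2\sqrt\varsigma
+2N\bar L\Big[\log\Big(\frac{2N\bar L}{\sqrt\varsigma}\Big)-1\Big].
\]
Then $W\le\Theta$ and, for all $k,T\ge0$,
\begin{align*}
&\textbf{GS:}&
\average_{j\in\{0,\dots,k\}}\|g_j\|&\le\sqrt d\,\frac{\Theta}{\sqrt{k+1}},\\
&\textbf{C}\text{ (with AS.4)}\textbf{:}&
\average_{t\in\{0,\dots,T\}}\|g_{td}\|&\le
\sqrt{2\Big(1+d\frac{L^2}{\varsigma^2}\Big)}\,\frac{\Theta}{\sqrt{T+1}},\\
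&\textbf{UR:}&
\E\Big[\average_{j\in\{0,\dots,k\}}\|g_j\|\Big]&\le
\sqrt d\,\frac{\Theta}{\sqrt{k+1}}\le d\,\frac{\Theta}{\sqrt{k+1}}.
\end{align*}
\end{corollary}

\begin{proof}
For every $c\ge1$,
\begin{equation}\label{eq:const}
c\,\Psi(\sqrt\varsigma)
\le\int_{\sqrt\varsigma}^{\infty}\Big(\frac{c\bar L}{z}-1\Big)_+dz
\le\int_{\sqrt\varsigma}^{c\bar L}\Big(\frac{c\bar L}{z}-1\Big)dz
=\sqrt\varsigma+c\bar L\Big[\log\Big(\frac{c\bar L}{\sqrt\varsigma}\Big)-1\Big].
\end{equation}
Indeed, the two integrals are equal if $c\bar L\ge\sqrt\varsigma$. Otherwise
the first is zero and the second is
$\int_{c\bar L}^{\sqrt\varsigma}(1-c\bar L/z)\,dz\ge0$. Taking $c=2N$ gives
$W=\sqrt\varsigma+2\Gamma_0+2N\Psi(\sqrt\varsigma)\le\Theta$. The three rates
now follow from Theorem~\ref{thm:main}, because a mean (over the iterations
and, for UR, the random choices) is at most the corresponding root mean square,
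and $1/\varsigma\le1/\varsigma^2$.
\end{proof}

We add a few comments.
\begin{enumerate}
\item The condition $\varsigma<1$ is part of the definition of \name\
in~\cite{S}, whose cyclic analysis uses it through the bound
$w_{i,k}\ge\varsigma$. We used it only to weaken $1/\varsigma$ to
$1/\varsigma^2$ in the last line. Everything else above holds for all
$\varsigma>0$.
\item Since the series in Theorem~\ref{thm:main} converge, $g_k\to0$ under GS,
$g_k\to0$ almost surely under UR, and $g_{td}\to0$ under C.
\item The merit function measures how far the method is from being monotone.
From $V_k\le V_0$ we get $f(x_k)\le f(x_0)+N\Psi(\sqrt\varsigma)$ on every run.
\item Inequality~\eqref{eq:taylor} holds with $L_{\ell_k}$ in place of
$\bar L$, so one may define $\Psi$ with $L_\ell$ for the coordinates in
$b_\ell$. Theorem~\ref{thm:main} then holds, with the same proof, for a
constant
\[
W\le\sqrt\varsigma+2\Gamma_0
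+2\sum_{\ell:\,L_\ell>\sqrt\varsigma}|b_\ell|\,L_\ell
\log\frac{L_\ell}{\sqrt\varsigma}.
\]
The dimension no longer appears inside the logarithm, although the linear
dependence on $N$ discussed in~\cite{S} remains.
\end{enumerate}

\subsection{Comparison with previous works}

Table~\ref{tab:comp} shows what becomes of each step of the original proof. The
saving comes from the positive part in~\eqref{eq:V}. In~\cite{S}, the
second-order terms are bounded by a logarithm of the very quantity being
estimated, so the resulting inequality has to be solved. Here only their excess
over half of the first-order decrease is charged, and it is charged to a
function that is bounded below.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & Proof in~\cite{S} & This paper\\
\midrule
Descent & deterministic and conditional versions & one version\\
Second-order terms & logarithmic summation, \cite[Lemma~4.3]{S}
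 & one-step bound~\eqref{eq:absorb}\\
First-order terms & lower bound, \cite[Lemma~4.4]{S}
 & left side of~\eqref{eq:sandwich}\\
Solving $\gamma_1u\le\gamma_2\log u+\gamma_3$ & \cite[Lemma~4.2]{S}
 & not needed\\
UR rule & second pass through the lemmas & same line as GS\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs. The cyclic estimate is essentially the
same in both.}
\label{tab:comp}
\end{table}

The threshold arguments of \cite{WWB,TP,LNEN} rest on the same phenomenon as
ours. They introduce the time at which a weight crosses the threshold,
distinguish cases according to whether a crossing occurs, and estimate the two
phases separately. Inequality~\eqref{eq:absorb} replaces all of these steps.

Finally, \eqref{eq:block} holds on every run, so we can take expectations of
squared norms. This improves the UR factor from $d$ to $\sqrt d$, which is the
dependence on $d$ obtained in~\cite{PN} with known Lipschitz constants. That
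gap was pointed out in \cite[Section~4.1]{S}.

\section{Extension to box-constrained problems}\label{sec:box}

Now let $f$ be minimized over a box
$\mathcal F=\{x\in\R^N: a_i\le x_i\le u_i\}$, whose bounds may be infinite, and
let $P$ be the projection onto $\mathcal F$. Stationarity is measured by
$v_k=P(x_k-g_k)-x_k$. The box-constrained method of \cite[Section~5]{S} starts
at $x_0\in\mathcal F$ and is Algorithm~3.1 with
\[
h_k=-v_k^{(\ell_k)},\qquad s_{i,k}=-\frac{h_{i,k}}{m_{i,k}},\qquad
m_{i,k}=\max(1,w_{i,k}).
\]
The GS rule now maximizes $\|v_k^{(\ell)}\|$. The iterates are feasible,
because $x_{i,k+1}$ lies between $x_{i,k}$ and $[P(x_k-g_k)]_i$. We keep the
merit function~\eqref{eq:V}.

\begin{theorem}\label{thm:box}
Apply box-constrained \name\ under AS.1--AS.3, and put
$W_c=\sqrt{2V_0(1+2V_0)}$.
\begin{itemize}
\item \textbf{GS/UR:} $\E\big[\sum_{j\ge0}\|v_j\|^2\big]\le d\,W_c^2$, with the
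expectation omitted for GS.
\item \textbf{C:} if AS.4 also holds,
$\sum_{t\ge0}\|v_{td}\|^2\le2(1+dL^2)\,W_c^2$.
\end{itemize}
Moreover,
\[
W_c\le\Theta_c:=\frac{2(\Gamma_0+\varsigma^{3/2})}{\varsigma}
+\frac{2N\bar L}{\varsigma}
\Big[\log\Big(\frac{2N\bar L}{\varsigma^{3/2}}\Big)-1\Big].
\]
\end{theorem}

\begin{proof}
Put $q_{i,k}=h_{i,k}^2/m_{i,k}$. Since $x_k$ is feasible, $h_{i,k}$ lies
between $0$ and $g_{i,k}$. Together with $m_{i,k}\ge w_{i,k}$, this gives
\[
g_{i,k}s_{i,k}\le-q_{i,k},\qquad s_{i,k}^2\le\frac{q_{i,k}}{w_{i,k}},\qquad
q_{i,k}\le\frac{h_{i,k}^2}{w_{i,k}}\le2(w_{i,k}-w_{i,k-1}).
\]
The proof of Lemma~\ref{lem:descent} needs only these facts
and~\eqref{eq:taylor}, so again $\sum_{i,j}q_{i,j}\le2V_0$. Next,
$0\le m_{i,k}^2-m_{i,k-1}^2\le h_{i,k}^2$ implies
$m_{i,k}-m_{i,k-1}\le q_{i,k}$. As $m_{i,-1}=1$, we get $m_{i,k}\le1+2V_0$ and
\[
\sum_{j=0}^\infty\|h_j\|^2=\sum_{i,j}m_{i,j}\,q_{i,j}\le W_c^2 .
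\]

Case~1 of Theorem~\ref{thm:main} now applies with $v$ in place of $g$. In
Case~2, the points $x_{td}$ and $x_j$ agree on $b_{\ell_j}$ for $j\in J_t$.
Since $P$ acts coordinatewise and is nonexpansive,
$\|v_{td}^{(\ell_j)}-v_j^{(\ell_j)}\|\le\|g_{td}-g_j\|$. Also
$\|x_j-x_{td}\|^2\le S_t$, because $m_{i,k}\ge1$. Thus~\eqref{eq:drift} becomes
$\|v_{td}^{(\ell_j)}\|^2\le2\|h_j\|^2+2L^2S_t$, and we sum as before.

Finally, $W_c^2=2V_0+4V_0^2\le(\sqrt\varsigma+2V_0/\varsigma)^2$ because
$\varsigma<1$, and \eqref{eq:const} with $c=2N/\varsigma$ gives
$\sqrt\varsigma+2V_0/\varsigma\le\Theta_c$.
\end{proof}

Passing to averages as in Corollary~\ref{cor:S} recovers
\cite[Theorem~5.2]{S}. There, $\Theta_c$ is multiplied by $\sqrt d$ for GS, by
$d$ for UR and by $\sqrt{2(1+d(6+4L^2)/\varsigma^2)}$ for C, and none of these
factors is smaller than ours.

\section{Conclusion}

For every sequence of blocks, \name\ is a descent method for the merit
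function~\eqref{eq:V}. Its convergence theory therefore reduces to the
telescoping argument used for fixed step sizes. This gives the theorems
of~\cite{S}, with and without box constraints, under the original assumptions
and with constants that are at least as good.

\end{document}
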